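# On the Optimal Convergence Rate of Finite-Memory Ordinal Optimization for Stochastic Discrete Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The on-line ordinal algorithm analyzed in [1] observes a system for a time $f(k)$ at its $k$th step and passes only a finite state to the next step. For regenerative systems, the error bound in [1] has an exponent proportional to $f(k)$. This paper determines the best exponent for algorithms of this kind. Consider separable convex costs with a unique optimum, and suppose that comparisons of length $t$ fail with probability $O(e^{-\alpha t})$. Let $V_k=\sum_{j\le k}f(j)^2$, with $f$ nondecreasing, $f(k)/\ln k\to\infty$, and $f(k)^2=o(V_k)$. An algorithm that keeps the allocation, the step count, and one register with $M\ge2$ values attains error probability at most $\exp\{-(1-o(1))\alpha\sqrt{2(M-1)V_k}\}$. No ordinal algorithm with this memory guarantees a larger constant, and access to the cost values does not improve the order of the exponent. If each observation period is merely correct with probability $9/10$, two bits give almost sure convergence with error eventually below $\exp(-\sqrt k/\ln k)$. The converse results rest on an information inequality that also proves subexponential error decay in tandem detection with any fixed message alphabet, for i.i.d. observations with mutually absolutely continuous laws.**

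***Index Terms*—Convergence rate, finite memory, ordinal optimization, resource allocation, tandem detection.**

## I. Introduction

Dai, Cassandras, and Panayiotou [1] studied how quickly the ordinal algorithm of [2] solves

$$(\mathrm{RA})\qquad \min_{\boldsymbol s\in\mathcal S}\ \sum_{i=1}^N L_i(n_i),\qquad \mathcal S=\Big\{[n_1,\dots,n_N]\in\mathbb Z^N:\ n_i\ge1,\ \sum_i n_i=r\Big\}.$$

Here $r$ resources are shared by $N$ users, with $r>N\ge2$. The costs $L_i$ are convex and must be estimated while the system runs. Step $k$ observes the system for a time $f(k)$, compares estimated marginal costs, updates a finite state, and discards the estimates. The stochastic comparison and stochastic ruler methods [4], [5] have the same structure.

For regenerative systems, [1] gives the bound $O(\ln k\,e^{-\alpha f(k)})$ on the probability of a nonoptimal allocation. When $f(k)=k$, this is exponential in the number of steps, but its exponent is only of order $\sqrt T$ in the elapsed time $T$. Procedures that accumulate all their observations can be exponential in $T$ [6], at the price of a growing memory. This leaves open how fast a finite-state procedure can converge, and how the answer depends on $f$.

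We show that the governing quantity is

$$V_k=f(1)^2+\cdots+f(k)^2 .$$

Throughout, the optimum is assumed to be unique. There are three contributions.

First, we find the optimal rate with its constant. Suppose that comparisons have error exponent $\alpha$, and that the algorithm has a register with $M\ge2$ values. For nondecreasing schedules with $f(k)/\ln k\to\infty$ and $f(k)^2=o(V_k)$, the best exponent that an ordinal algorithm can guarantee for all large $k$ is

$$(1+o(1))\,\alpha\sqrt{2(M-1)V_k}. \tag{1}$$

Apart from their effect on $\alpha$, the numbers $N$ and $r$ do not enter the leading term. For $f(k)=k$, a single bit raises the exponent from order $k$ to order $k^{3/2}$.

Second, we prove a nonasymptotic limit for all finite-memory procedures, ordinal or not. Among nondecreasing schedules with bounded successive ratios, exponential convergence in elapsed time can be guaranteed exactly when the latest period always takes up a fixed fraction of that time.

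Third, we remove the variance and growth conditions used in [1] for almost sure convergence. With two bits, consistent estimates and any schedule $f(k)\to\infty$ give an error eventually below $\exp(-\sqrt k/\ln k)$. A sufficiently long constant period also suffices. For constant periods, the upper and lower bounds on the exponent differ by a factor $O(\ln k)$, which we do not remove.

The closest earlier work concerns hypothesis testing. Cover [7] showed that a finite memory and a clock permit consistent testing, by changing the decision only after long unanimous runs; see also [8]. Both algorithms below use this idea. The two-bit algorithm also uses classical AND–OR amplification [11], [12].

For sensors in tandem, Papastavrou and Athans [9] conjectured that the error decays subexponentially. Tay, Tsitsiklis, and Win [10] proved this for binary messages. Under bounded divergences, they obtained the lower bound $\Omega(e^{-ck^d})$ for every $d>1/2$. Corollary 2.1 covers every finite alphabet, reaches $d=1/2$, and shows that $1/2$ cannot be lowered for large alphabets.

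Square-root laws of a combinatorial kind appear in relay networks [11] and in Wang's potential-function bounds for deterministic approximate counting [13]. Our potential is built from the Bayes risk curve, a classical object [14]. To our knowledge, the inequality for the integral of its logarithm and the rate (1) are new.

Section II gives the model, the general limit, and the two-bit algorithm. Section III proves (1).

## II. Convergence of Finite-Memory On-Line Algorithms

Fix a schedule of positive integers $f(1),f(2),\dots$, and put $T_k=\sum_{j\le k}f(j)$.

*Definition 2.1:* An *$M$-valued scheme* has a state $(\boldsymbol s_k,z_k)\in\mathcal S\times\{0,\dots,M-1\}$ after $k$ periods. In period $k$ it operates $\boldsymbol s_{k-1}$ for a time $f(k)$ and receives data $Y_k$. Its next state is a possibly randomized function of $k$, the current state, and $Y_k$. Neither this rule nor the initial law depends on the unknown system.

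As in the Markov model of [1], the conditional law of $Y_k$ given the past depends only on the system, on $k$, and on the current state. The data may be an entire sample path, and the next allocation may be anywhere in $\mathcal S$. We write

$$\varepsilon_k=P[\boldsymbol s_k\ne\boldsymbol s^*],$$

where $\boldsymbol s^*$ is the optimal allocation.

A *unit* is a pair $(i,n)$ with $2\le n\le r-N+1$. Its marginal cost is $\Delta L_i(n)=L_i(n)-L_i(n-1)$. At an allocation $\boldsymbol s$, the *last units* are the units $(i,n_i)$ and the *next units* are the units $(i,n_i+1)$. A scheme is *ordinal* if $Y_k$ is the ranking of these units by estimated marginal cost, with ties broken by a fixed rule. Up to boundary conventions, the process in [1] is an ordinal scheme with $M\le2^N$.

Call $(i,n)$ *wanted* if $n\le n_i^*$. Call a period *correct* if its ranking places every wanted unit below every unwanted unit. We use the following assumptions.

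- *A1:* Each $\Delta L_i(n)$ is strictly increasing in $n$, and $\boldsymbol s^*$ is unique.
- *A2:* For all sufficiently large $k$, period $k$ is correct with conditional probability at least $9/10$, given any past.

Under A1, every wanted unit has a strictly smaller marginal cost than every unwanted unit. Otherwise some transfer from $\boldsymbol s^*$ would not increase the cost. Suppose, as in [1], that the estimates converge to the true costs as the period length grows. Since $\mathcal S$ is finite, A2 then holds whenever $f(k)\to\infty$, and also for every sufficiently large constant $f$.

### A. Properties of Finite-Memory Processes

Let user $i$ own the highest ranked last unit, and let user $j$ own the lowest ranked next unit. If $i\ne j$ and the former unit ranks above the latter, the period *proposes* moving one resource from $i$ to $j$. Otherwise the period is *quiet*. Put $d(\boldsymbol s)=\frac12\|\boldsymbol s-\boldsymbol s^*\|_1\le r$.

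P1) A correct period is quiet if and only if the allocation is $\boldsymbol s^*$. Executing the proposal of a correct period lowers $d$ by one.

At $\boldsymbol s^*$, all last units are wanted and all next units are unwanted. At any other allocation, some last unit is unwanted and some next unit is wanted. A correct ranking then selects users with $n_i>n_i^*$ and $n_j<n_j^*$. This proves P1).

We next measure how well a state distinguishes two systems. Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. For mutually absolutely continuous probability measures $P,Q$, define their *profile*

$$h(\lambda)=-\ln\int\min\{e^{\lambda^-}dP,\ e^{\lambda^+}dQ\},\qquad\lambda\in\mathbb R. \tag{2}$$

Exchanging $P$ and $Q$ replaces $\lambda$ by $-\lambda$. With $\ell=\ln(dP/dQ)$,

$$e^{-h(\lambda)}=E_P\big[e^{-(\ell-\lambda)^+}\big]\qquad(\lambda\ge0). \tag{3}$$

P2) The profile is nonnegative, is 1-Lipschitz, and tends to zero as $|\lambda|\to\infty$. Applying the same Markov kernel to $P$ and $Q$ cannot increase it.

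Nonnegativity and the limit follow from (3) and symmetry. Changing $\lambda$ by $x$ changes each weight in (2) by a factor of at most $e^{|x|}$, which gives the Lipschitz bound. Finally, the image under a kernel of the minimum of two measures lies below both of their images.

P3) Suppose that an event $A$ has $P(A^c)\le\varepsilon$ and $Q(A)\le\varepsilon'$. Then $h(0)\ge-\ln(\varepsilon+\varepsilon')$. If $\varepsilon,\varepsilon'\le1/2$, then

$$\int_{\mathbb R}h(\lambda)\,d\lambda\ \ge\ \ln\frac1{2\varepsilon}\,\ln\frac1{2\varepsilon'}.$$

Indeed, $e^{-h(\lambda)}\le\varepsilon e^{\lambda^-}+\varepsilon'e^{\lambda^+}$, which gives the first claim. Denote the two logarithms by $a$ and $b$. Then $h(\lambda)\ge\min(a-\lambda^-,b-\lambda^+)$. For $0<y<\min(a,b)$, the set $\{h>y\}$ therefore has length at least $a+b-2y$. Integrating over $y$ gives $ab$.

P4) If $|\ell|\le c$, then $h(\lambda)\le(c-|\lambda|)^+$.

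This follows from (3) and symmetry.

P5) If both Kullback–Leibler divergences between $P$ and $Q$ are at most $D$, then $\int h\le4(D+2)^2$.

To see this, put $K=D+1$. Since $E_P\ell^-\le E_Pe^{-\ell}=1$, we have $E_P\ell^+\le K$. Jensen's inequality in (3) gives $h(\lambda)\le K$ for $\lambda\ge0$. For $\lambda\ge2K$, Markov's inequality gives $P[\ell>\lambda]\le1/2$, so

$$h(\lambda)\le-\ln\big(1-P[\ell>\lambda]\big)\le2P[\ell>\lambda].$$

Hence $\int_0^\infty h\le2K^2+2K$. The same bound holds on the negative half-line, and P5) follows.

Now run one scheme on two systems, also denoted by $P$ and $Q$. Assume that their data laws are mutually absolutely continuous in every period and state. The same is then true of their state laws. Let $h_k$ be the profile of the two laws of $(\boldsymbol s_k,z_k)$, so that $h_0=0$.

For a given $k$, index the states of positive probability after $k-1$ periods by $x$. Let $P_x,Q_x$ be their probabilities, and put

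$$\ell_x=\ln(P_x/Q_x),\qquad w_x(\lambda)=\min\{e^{\lambda^-}P_x,\ e^{\lambda^+}Q_x\}.$$

Let $g_x$ be the profile of the two laws of $Y_k$ in state $x$. The next lemma shows that a period raises the profile by at most one shifted copy of $g_x$ for each state.

*Lemma 2.1:* For every $\lambda$,

$$e^{-h_k(\lambda)}\ge\sum_xw_x(\lambda)\,e^{-g_x(\lambda-\ell_x)},\qquad\sum_xw_x(\lambda)=e^{-h_{k-1}(\lambda)}. \tag{4}$$

Consequently,

$$h_k(\lambda)\le h_{k-1}(\lambda)+\sum_xg_x(\lambda-\ell_x). \tag{5}$$

*Proof:* The equality in (4) is the definition of $h_{k-1}$. Let $P^x,Q^x$ be the data laws in state $x$. For the pair consisting of the old state and the new data, the integral in (2) is

$$\sum_xe^{\lambda^-}P_x\int\min\{dP^x,e^{\lambda-\ell_x}dQ^x\}
=\sum_xe^{\lambda^-}P_x\,e^{-(\lambda-\ell_x)^-}e^{-g_x(\lambda-\ell_x)}.$$

The coefficient of $e^{-g_x(\lambda-\ell_x)}$ equals $w_x(\lambda)$. The new state is obtained from this pair by a kernel common to both systems, so P2) gives (4). Since each $g_x$ is nonnegative, replacing it by the sum of all of them gives (5). ∎

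### B. General Convergence Results

*Theorem 1:* Consider two systems with distinct unique optima. Suppose that, in every state, both divergences between their laws of $Y_j$ are at most $D_j<\infty$. For any scheme with $m=M|\mathcal S|$ states, and any $k$ at which both error probabilities are at most $1/2$,

$$\ln\frac1{2\varepsilon_k^P}\ \ln\frac1{2\varepsilon_k^Q}\ \le\ 4m\sum_{j=1}^k(D_j+2)^2. \tag{6}$$

*Proof:* Integrate (5), apply P5), and sum over periods. This bounds $\int h_k$ by the right side of (6). Now apply P3) to the event that $\boldsymbol s_k$ is optimal for $P$. ∎

When $D_j=O(f(j))$, the product of the two error exponents is $O(V_k)$. A scheme whose exponent is at least of order $\sqrt{V_k}$ on one system therefore has exponent $O(\sqrt{V_k})$ on the other. If the periods are also bounded, a scheme that converges in probability on one system cannot converge exponentially on the other.

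For constant periods, the limit $\sqrt k$ is nearly attained under A2.

*Theorem 2:* There is an ordinal scheme with $M=4$ such that, under A1 and A2,

$$\varepsilon_k\le\exp(-\sqrt k/\ln k)$$

for all sufficiently large $k$. In particular, almost surely $\boldsymbol s_k=\boldsymbol s^*$ for all large $k$.

*Proof:* The scheme works in rounds $\nu=1,2,\dots$. Let $a$ be the least positive integer with $4.5^a\ge\ln(4\nu)$. Round $\nu$ begins with $\nu$ batches. Each batch has $5^a$ groups, and each group has $a$ periods. The allocation is held fixed during the batches.

A group passes if all its periods make a proposal. A batch passes if at least one of its groups passes. An *alarm* is raised if all batches pass. The round ends with $\nu$ further periods, in which proposals are executed if and only if the alarm was raised.

The position within a round is a function of $k$. Four register values thus suffice during the batches. One records that an earlier batch failed. If none has failed, a second records that the current batch has passed. Otherwise, the remaining two record whether the current group has had a quiet period. In the final periods, the register stores the alarm.

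Take $\nu$ large enough for A2 to apply. At $\boldsymbol s^*$, P1) shows that each batch passes with conditional probability at most $5^a10^{-a}\le1/2$. An alarm then has probability at most $2^{-\nu}$. At any other allocation, a batch fails with probability at most

$$(1-0.9^a)^{5^a}\le e^{-4.5^a}\le\frac1{4\nu},$$

so an alarm has probability at least $3/4$.

After an alarm, consider $Z=2^{d(\boldsymbol s)}-1$. An incorrect period increases $d$ by at most one. By P1) and A2, the conditional expectation of the next value of $Z$ is at most $0.65Z+0.1$. At the end of the round,

$$E[Z]\le0.65^\nu2^r+2/7\le1/3$$

for large $\nu$. A round that starts away from $\boldsymbol s^*$ therefore ends there with probability at least $\frac34\cdot\frac23=\frac12$.

Let $p_\nu$ be the error probability at the end of round $\nu$. We have shown that $p_\nu\le2^{-\nu}+p_{\nu-1}/2$ for large $\nu$, so $p_\nu=O(\nu2^{-\nu})$. Throughout round $\nu$,

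$$\varepsilon_k\le p_{\nu-1}+2^{-\nu}=O(\nu2^{-\nu}).$$

Since $\ln5/\ln4.5<1.1$, a batch has $O((\ln\nu)^{1.1})$ periods. Thus a period $k$ in round $\nu$ satisfies $\nu\le k=O(\nu^2(\ln\nu)^{1.1})$, and $\nu$ is at least a constant times $\sqrt k/(\ln k)^{0.55}$. This gives the stated bound. The bound is summable, so the Borel–Cantelli lemma gives the last assertion. ∎

The same arguments apply to tandem detection. There, $k$ sensors receive i.i.d. observations with law $P$ or $Q$. Each sensor sends one of $m$ symbols to the next, based on its own observation and the symbol it received. The last symbol determines the decision.

*Corollary 2.1:* Let $P\ne Q$ be mutually absolutely continuous. Let $R_k(m)$ be the infimum, over all such tandems, of the sum of the two error probabilities.

a) For every fixed $m$, $R_k(m)=e^{-o(k)}$.

b) If both divergences are at most $D$, then $R_k(m)\ge\frac12\exp\{-2(D+2)\sqrt{mk}\}$.

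c) There are $m$ and $c>0$, depending on $P$ and $Q$, such that $R_k(m)\le\exp(-c\sqrt k/\ln k)$ for large $k$.

*Proof:* Lemma 2.1 and the proof of Theorem 1 apply with the message as the state. This gives b).

For a), let $g$ be the profile of one observation, and fix $\delta>0$. By P2), there is a constant $C_\delta$ such that the integral of $g$ over any interval of length $2t$ is at most $2\delta t+C_\delta$. Put $t=h_k(0)$. The Lipschitz property and (5) give

$$t^2\le\int_{-t}^th_k(\lambda)\,d\lambda\le km(2\delta t+C_\delta).$$

Hence $t\le2km\delta+\sqrt{kmC_\delta}$ for every tandem. Since $\delta$ is arbitrary, P3) gives a).

For c), choose an event whose probabilities under $P$ and $Q$ differ. Counting its occurrences in a sufficiently large fixed number $B$ of observations gives a decision with error at most $1/10$. Treat these $B$ observations as one period, and the two hypotheses as two allocations. A period proposes a switch when its decision disagrees with the current hypothesis. The proof of Theorem 2 then applies, with $m=8(B+1)$. ∎

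## III. Optimal Convergence Rate for Regenerative Systems

We now assume exponentially reliable comparisons.

- *A3:* There are $C\ge1$ and $\alpha>0$ such that, given any past, period $k$ is incorrect with probability at most $Ce^{-\alpha f(k)}$.

Dai [3] proved the following result, recorded in [1, Lemma 3.1]. Consider two time averages of bounded functions of regenerative processes, with distinct almost sure limits. Suppose that the cycle times are nondegenerate, and that they and the initial delays have finite moment generating functions near zero. Then the averages over a time $t$ are wrongly ordered with probability $O(e^{-\alpha t})$, for some $\alpha>0$. If the marginal cost estimates have this form, A1 and a union bound give A3.

### A. An Algorithm With One Register

Fix $M\ge2$ and a nondecreasing schedule. Put $q=M-1$ and $W=q(r+q)$. Round $\nu$ starts with period $k_\nu$, where $k_1=1$. Define

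$$\phi_\nu=f(k_\nu),\qquad\tau_\nu=q(\phi_1+\cdots+\phi_\nu).$$

Each round has two phases.

1. *Test.* This phase consists of the fewest consecutive periods whose total length is at least $\tau_\nu$. The allocation is held fixed. The register starts at $q$, and each quiet period lowers it by one, down to zero. If it is positive at the end, an alarm is raised and it is reset to $q$.
2. *Search.* This phase consists of the next $W$ periods. While the register is positive, a proposal is executed and resets the register to $q$, whereas a quiet period lowers the register by one. Once the register is zero, nothing changes until the next round.

All phase boundaries are determined by the schedule, so this is an ordinal $M$-valued scheme. It uses neither $C$ nor $\alpha$. Since $\tau_\nu\le q\nu\phi_\nu$, the test phase has at most $q\nu$ periods.

*Lemma 3.1:* Suppose that $f(k)^2=o(V_k)$. Then $\phi_{\nu+1}=o(\tau_\nu)$. Moreover, uniformly over the periods $k$ of round $\nu$,

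$$\tau_{\nu-1}\ge(1-o(1))\sqrt{2qV_k}.$$

*Proof:* Each period of round $\nu$ has length at most $\phi_{\nu+1}$, and the round has total length at most $\tau_\nu+(W+1)\phi_{\nu+1}$. Its contribution to $V_k$ is therefore at most

$$\phi_{\nu+1}\tau_\nu+(W+1)\phi_{\nu+1}^2. \tag{7}$$

On the other hand,

$$\tau_{\nu+1}^2-\tau_\nu^2=2q\phi_{\nu+1}\tau_\nu+q^2\phi_{\nu+1}^2. \tag{8}$$

Comparing these expressions and summing over rounds gives $V_{k_{\nu+1}-1}\le(W+1)\tau_{\nu+1}^2$.

The hypothesis implies $f(k)^2=o(V_{k-1})$. Hence $\phi_{\nu+1}=o(\tau_{\nu+1})$, which gives $\tau_{\nu+1}/\tau_\nu\to1$ and the first claim. It follows that (7) is $(1+o(1))/(2q)$ times (8). Summing once more gives the second claim. ∎

*Theorem 3:* Suppose that A1 and A3 hold. Let $f$ be nondecreasing, with $f(k)^2=o(V_k)$ and

$$\sigma:=\limsup_{k\to\infty}\frac{\ln k}{f(k)}<\alpha.$$

Then the scheme above satisfies

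$$\liminf_{k\to\infty}\frac{-\ln\varepsilon_k}{\sqrt{V_k}}\ \ge\ (\alpha-\sigma)\sqrt{2(M-1)}.$$

*Proof:* By repeated conditioning, all periods in a specified set are incorrect with probability at most the product of their bounds in A3.

Suppose first that round $\nu$ starts at $\boldsymbol s^*$. An alarm requires fewer than $q$ quiet test periods. By P1), all the other test periods are incorrect, and their total length is at least $\tau_\nu-q\phi_{\nu+1}$. A union bound over the set of quiet periods bounds the probability of an alarm by

$$A_\nu=(q\nu+1)^qC^{q\nu}e^{-\alpha(\tau_\nu-q\phi_{\nu+1})}
=e^{-(\alpha-o(1))\tau_\nu}. \tag{9}$$

The last step uses Lemma 3.1 and $\nu=o(\tau_\nu)$, which holds because $\phi_\nu\to\infty$.

Suppose next that the round starts elsewhere and contains fewer than $q$ incorrect periods. We claim that it ends at $\boldsymbol s^*$. Every quiet test period is incorrect, so the alarm is raised. During the search, the register can reach zero only after $q$ consecutive quiet periods. One of these is correct, so the search can stop only at $\boldsymbol s^*$.

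Divide the search into $q$ stretches of $r+q$ periods. At least one stretch is entirely correct. If the search has not already stopped, P1) shows that it reaches $\boldsymbol s^*$ and stops within that stretch. This proves the claim.

A round that starts away from $\boldsymbol s^*$ therefore fails to end there with probability at most

$$B_\nu=\big[(q\nu+W)Ce^{-\alpha\phi_\nu}\big]^q
\le e^{-(\alpha-\sigma-o(1))q\phi_\nu}. \tag{10}$$

Here we used $\ln\nu\le\ln k_\nu\le(\sigma+o(1))\phi_\nu$.

Let $p_\nu$ be the error probability at the end of round $\nu$. Then $p_\nu\le A_\nu+B_\nu p_{\nu-1}$. Fix $0<\beta<\alpha-\sigma$, and put $u_\nu=p_\nu e^{\beta\tau_\nu}$. Since $\tau_\nu-\tau_{\nu-1}=q\phi_\nu$, (9) and (10) give $u_\nu\le1+u_{\nu-1}/2$ for large $\nu$. Thus $u_\nu$ is bounded.

The allocation cannot leave $\boldsymbol s^*$ without an alarm. Throughout round $\nu$ we therefore have

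$$\varepsilon_k\le p_{\nu-1}+A_\nu=O(e^{-\beta\tau_{\nu-1}}).$$

Apply Lemma 3.1, and let $\beta$ increase to $\alpha-\sigma$. ∎

### B. Optimality of the Rate

Theorem 1 gives the right order, but it counts all $M|\mathcal S|$ states. To obtain the constant, we show that only $2(M-1)$ states can contribute when the allocation must be reliable at every late step.

*Lemma 3.2:* Let $f(k)^2=o(V_k)$. Consider two systems with distinct unique optima. Suppose that, in every state, the log-likelihood ratio of $Y_k$ is bounded in absolute value by $c_k=(\gamma+o(1))f(k)$, where $\gamma>0$. Then every $M$-valued scheme satisfies

$$\liminf_{k\to\infty}\frac{-\ln\varepsilon_k}{\sqrt{V_k}}\le\gamma\sqrt{2(M-1)}$$

on at least one of the two systems.

*Proof:* Let $\beta>0$, put $t_k=\beta\sqrt{V_k}$, and suppose that both errors are at most $e^{-t_k}$ for all large $k$. It suffices to show that $\beta^2\le2(M-1)\gamma^2$. Fix $0<\eta<1/2$, and take $k$ large throughout.

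*Step 1: A potential.* By P3), $h_k(0)\ge t_k-\ln2>(1-\eta)t_k$. For $y>0$, let

$$\omega_k(y)=2y+\big|\{\lambda:h_k(\lambda)>y\}\big|,$$

where the bars denote Lebesgue measure.

If $0<y<y'<h_k(0)$, the set $\{h_k>y'\}$ is nonempty and bounded. By the Lipschitz property, $\{h_k>y\}$ contains it together with an interval of length $y'-y$ on each side. Hence $\omega_k$ is nonincreasing on $(0,h_k(0))$. The Lipschitz property also gives $\omega_k\ge2h_k(0)$ on this interval.

Let $U_k(t)$ be the average of $\omega_k$ over $[\eta t,(1-\eta)t]$. These two facts give

$$2(t_k-\ln2)\le U_k(t_k)\le U_k(t_{k-1}). \tag{11}$$

Let $\chi_t(y)$ be the length of $[0,y]\cap[\eta t,(1-\eta)t]$. This function is nondecreasing and 1-Lipschitz. By Fubini's theorem,

$$U_k(t)=t+\frac1{(1-2\eta)t}\int\chi_t(h_k(\lambda))\,d\lambda. \tag{12}$$

*Step 2: The effect of one period.* Put $t=t_{k-1}$ and $c=c_k$, and note that $c=o(t)$. We classify the states after $k-1$ periods.

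A state is *outside* if its allocation is optimal for neither system. Among the states with the allocation optimal for $P$, choose one with $P_x\ge1/(2M)$. Choose one for $Q$ in the same way, and call these two states *anchors*. The remaining states are *working* states. There are at most $2(M-1)$ of them.

We bound

$$\Gamma(\lambda)=\chi_t(h_k(\lambda))-\chi_t(h_{k-1}(\lambda))$$

in three cases.

i) If $h_{k-1}(\lambda)\ge(1-\eta)t$, then $\Gamma(\lambda)\le0$, because $\chi_t$ is already at its maximum.

ii) Suppose that $|\lambda-\ell_x|\le c$ for an anchor $x$. The function $\ln w_x$ is 1-Lipschitz, and $w_x(\ell_x)=\max(P_x,Q_x)\ge1/(2M)$. Keeping only this state in (4) and using P4), we obtain

$$e^{-h_k(\lambda)}\ge\frac{e^{-|\lambda-\ell_x|}}{2M}\,e^{-(c-|\lambda-\ell_x|)}=\frac{e^{-c}}{2M}.$$

Thus $h_k(\lambda)\le c+\ln(2M)\le\eta t$, and again $\Gamma(\lambda)\le0$.

iii) Suppose that neither i) nor ii) applies. We have $w_x\le P_x$ when $\lambda\ge0$, and $w_x\le Q_x$ when $\lambda\le0$. The outside states therefore have total weight at most

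$$e^{-t}\le e^{-\eta t}e^{-h_{k-1}(\lambda)}.$$

Let $J$ be the set of points within distance $c$ of $\ell_x$ for some outside state $x$. Then $|J|\le2cM|\mathcal S|$. Put

$$G(\lambda)=\sum_{x\ \mathrm{working}}(c-|\lambda-\ell_x|)^+ .$$

Delete from (4) the outside states with $|\lambda-\ell_x|\le c$. By P4), every remaining state has $g_x(\lambda-\ell_x)\le G(\lambda)$. Hence

$$e^{-h_k(\lambda)}\ge e^{-G(\lambda)}\big(1-e^{-\eta t}\mathbf 1_J(\lambda)\big)e^{-h_{k-1}(\lambda)}.$$

In all three cases, $\Gamma\le G+2e^{-\eta t}\mathbf 1_J$. Each summand of $G$ has integral $c^2$, so

$$\int\Gamma\le2(M-1)c^2+4cM|\mathcal S|e^{-\eta t}
=\big(2(M-1)\gamma^2+o(1)\big)f(k)^2. \tag{13}$$

*Step 3: Summation.* Combining (11)–(13) gives

$$U_k(t_k)-U_{k-1}(t_{k-1})\le\frac{2(M-1)\gamma^2+o(1)}{(1-2\eta)\beta}\cdot\frac{f(k)^2}{\sqrt{V_{k-1}}}.$$

Since $V_k/V_{k-1}\to1$, the last factor equals $(2+o(1))(\sqrt{V_k}-\sqrt{V_{k-1}})$. Sum over $k$, apply the first inequality in (11), and divide by $\sqrt{V_k}$. In the limit,

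$$2\beta\le\frac{4(M-1)\gamma^2}{(1-2\eta)\beta}.$$

Letting $\eta\to0$ completes the proof. ∎

*Theorem 4:* For every $r>N\ge2$ and $\alpha>0$, there are two regenerative systems with bounded costs, satisfying A1 and A3 with this $\alpha$, that have the following property. If $f(k)\to\infty$ and $f(k)^2=o(V_k)$, then every ordinal $M$-valued scheme satisfies

$$\liminf_{k\to\infty}\frac{-\ln\varepsilon_k}{\sqrt{V_k}}\le\alpha\sqrt{2(M-1)}$$

on at least one of them. For schemes that see the entire sample path of each period, the same conclusion holds with $\alpha$ replaced by $2\alpha+\ln4$.

*Proof:* Choose $p\in(0,1/2)$ with $2\sqrt{p(1-p)}=e^{-\alpha}$. The marginal cost observed for unit $(1,2)$ in successive time slots is an i.i.d. Bernoulli sequence. Its mean is $p$ in the first system and $1-p$ in the second. Its estimate in a period is the sample mean $\bar X$.

All other marginal costs are deterministic and common to both systems. With $\bar n=r-N+1$, set

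$$\Delta L_2(n)=\tfrac12-(\bar n-n),$$

and give every remaining unit $(i,n)$ the marginal cost $n$.

Both systems regenerate at every integer time and satisfy A1. In the second system, user 2 optimally receives all $r-N$ spare resources. In the first, one of these goes to user 1 instead. A period can be incorrect only if $\bar X$ equals $1/2$ or lies on the wrong side of it. Chernoff's bound gives A3 with $C=1$.

The ranking is determined by the allocation and the sign of $\bar X-1/2$. We may therefore give an ordinal scheme this sign as its data. A zero sign has the same probability in both systems. By Stirling's formula, each nonzero sign has probability at least

$$\exp\{-\alpha f(k)-O(\ln(f(k)+1))\}$$

in both systems. Lemma 3.2 thus applies with $\gamma=\alpha$.

The log-likelihood ratio of the entire sample path is bounded in absolute value by $f(k)\ln((1-p)/p)$, and $\ln((1-p)/p)\le2\alpha+\ln4$. A second application of Lemma 3.2 gives the last assertion. ∎

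Theorem 3 with $\sigma=0$ and Theorem 4 together establish (1). We can also identify the schedules that permit exponential convergence in elapsed time.

*Corollary 3.1:* Let $f$ be nondecreasing, with $f(k+1)/f(k)$ bounded. The following are equivalent.

a) For some finite $M$, there is an $M$-valued scheme with $\liminf_k(-\ln\varepsilon_k)/T_k>0$ on every system satisfying A1 and A3.

b) $\liminf_k f(k)/T_k>0$.

*Proof:* Assume a), and apply Theorem 1 to the two systems constructed above. Their divergences are $O(f(j))$, so $T_k^2=O(V_k)$. Since $V_k\le f(k)T_k$, this gives b).

Assume b), and let the scheme execute every proposal. By P1), the allocation is optimal whenever the last $r$ periods were correct. Hence $\varepsilon_k\le rCe^{-\alpha f(k-r+1)}$. By the bounded ratios and b), $f(k-r+1)$ is at least a positive constant times $T_k$. This gives a). ∎

Finally, consider the two schedules highlighted in [1], and let the register be a single bit. For a nondecreasing schedule $f(k)\sim c\ln k$ with $c\alpha>1$, Theorem 3 replaces a polynomial error bound by

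$$\varepsilon_k\le\exp\{-(c\alpha-1-o(1))\sqrt{2k}\,\ln k\}.$$

For $f(k)=k$, it gives

$$\varepsilon_k\le\exp\{-(1-o(1))\,\alpha\sqrt{2/3}\;k^{3/2}\}.$$

The latter exponent has order $T_k^{3/4}$. By Theorem 4, no finite-memory scheme with this schedule guarantees a higher order.
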